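# Communication Needed to Improve on Distributed U-estimators over Private Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N=Kn$ i.i.d. observations of $q$ bits each be split among $K$ machines, each joined to a coordinator by a private link. The estimators of Chen et al. (2023) use only within-machine pairs, which adds a term of order $1/(Nn)$ to their mean squared error (MSE). We determine how much communication is needed to reduce this term, for a scalar quadratic loss, in the worst case over bounded kernels, and with any number of rounds.

- For nearly degenerate laws and $q\ge C\log^2N$, the minimax MSE with $wq$ bits in total is of order $1/(Nn+w^2)$, for $3K\le w\le N$. Thus either those estimators or the centralization of a subsample is rate optimal.
- For $q\ge CN^2$, we find the minimax rate as a function of the uplink budget, the downlink budget and the degree of degeneracy. For large $K$ and $n$, approximating the global estimator with MSE $o(1/(Nn))$ under all laws then requires traffic of the order of the whole data set.

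The paper has five sections. Section 1 sets up the problem, states the general rate and compares it with earlier work. Section 2 treats nearly degenerate laws under the weaker condition on $q$. Section 3 proves four lemmas on what a protocol can learn about pairs of observations. The theorems are proved in Sections 4 and 5.

## 1 The risk under uplink and downlink budgets

Each of $K\ge2$ machines stores $n\ge4$ observations. All $N=Kn$ observations are independent, with an unknown common law $P$ on $\mathcal Z=\{0,1\}^q$. For a known symmetric kernel $h:\mathcal Z^2\to[-1,1]$, we take the loss $\ell(\theta;z,z')=\{\theta-h(z,z')\}^2/2$ and write
$$\theta^*=\mathbb E\,h(Z,Z'),\qquad g(z)=\mathbb E\,h(z,Z')-\theta^*,\qquad V_0=\mathbb E\,g^2(Z).$$
The global estimator $\widehat\theta_N$ is the complete U-statistic, with MSE $O(V_0/N+1/N^2)$. For this loss, the naive, SU-ERM and OS-ERM estimators of Chen et al. (2023), and their iterates, all equal the average $\bar\theta_N$ of the $K$ local U-statistics. The Hoeffding decomposition gives $\mathbb E(\bar\theta_N-\widehat\theta_N)^2=O(1/(Nn))$.

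In a *protocol*, the coordinator repeatedly selects a machine, sends it a message and receives a reply. It finally announces an estimate $\widetilde\theta$. Messages and replies are non-empty bit strings from prefix-free sets determined by the history of the link. A machine sees only its data, the history of its own link, and random coins, which may be shared at no cost. The coordinator has no data. Rounds and computation are unrestricted.

A *word* is $q$ bits, the size of one observation. An $(m,d)$-protocol always sends at most $m$ words in total to the coordinator, and at most $Kd$ words in total from it. These totals may be divided among the links adaptively. Throughout,
$$2K\le m\le N,\qquad 1\le d\le\infty,\qquad \bar d=\min(d,m),\qquad 1/N\le v\le1 .$$
Define
$$R_h(v;m,d)=\inf_{(m,d)\text{-protocols}}\ \sup_{P:\,V_0\le v}\mathbb E(\widetilde\theta-\theta^*)^2,$$
$$I(v)=\min\Big\{\frac Nv,\ Nn+\operatorname{median}\Big(m^2,\ N\bar d,\ \frac mv\Big)\Big\}.$$
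The letters $c,C,C_0,N_0$ denote positive absolute constants, and $c,C$ may change between occurrences. A *sign kernel* is a symmetric kernel with values $\pm1$. Lemma 1 shows that almost all sign kernels satisfy the following condition.

**Condition (B).** The kernel $h$ is a sign kernel, and every $W\subset\mathcal Z$ with $1\le|W|\le q^2$ satisfies
$$\Big|2^{-q}\sum_{x\in\mathcal Z}\prod_{w\in W}h(x,w)\Big|\le2^{-q/3}.$$

**Theorem 1.** *If $q\ge C_0\log N$, then $R_h(v;m,d)\le C/I(v)$ for every kernel $h$ bounded by one. Two rounds suffice.*

**Theorem 2.** *Let $N\ge N_0$ and $q\ge C_0N^2$, and let $h$ satisfy Condition (B). For every $(m,d)$-protocol there is a law with $V_0\le v$ under which*
$$\mathbb P\big(|\widetilde\theta-\theta^*|\ge c\,I(v)^{-1/2}\big)\ge1/3 .$$
*Consequently $R_h(v;m,d)\asymp1/I(v)$.*

**Corollary 1.** *Under the conditions of Theorem 2, suppose that $K,n\ge C$. Every protocol that exchanges at most $cN$ words in total satisfies*
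$$\sup_P\mathbb E(\widetilde\theta-\widehat\theta_N)^2\ge\frac{c}{Nn}.$$

**Remark 1.** The analysis of the iterative algorithm in Chen et al. (2023) contains a term of order $(Nn)^{-1/2}$ that does not shrink with the number of iterations. It is called $R_3$ in the proof of their Theorem 6. Under the conditions of Corollary 1, every algorithm incurs such a term unless its traffic is a constant fraction of the data.

**Remark 2.** Block averages of U-statistics were studied by Lin and Xi (2010) and Chen and Peng (2021). Vogel et al. (2019) reduce their excess variance by repartitioning the data. These papers analyse particular estimators.

The closest lower bound that we know is due to Gopalan et al. (2025). There, two parties each know a distribution exactly and estimate the mean of a kernel under the product of the two. For kernels of small discrepancy, they bound the product of the two message lengths from below, using tools from query-to-communication lifting. In our problem the machines sample one common law, so local pairs are informative, and the main question is how $K$ links can be used together. We also use lifting tools, and one of the four estimators behind Theorem 1 is a version of their debiasing protocol. The other three are incomplete U-statistics in the sense of Blom (1976).

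## 2 The case of nearly degenerate $V_0$

When $V_0\le1/N$, the global estimator has error $O_{\mathbb P}(1/N)$, while $\bar\theta_N$ has error $O_{\mathbb P}(\sqrt K/N)$. The latter is the normalization in Theorem S2(ii) of Chen et al. (2023). In this range
$$I(1/N)\asymp I_0:=Nn+m^2+N\bar d,$$
and the lower bound holds for observations of polylogarithmic length.

**Theorem 3.** *Let $N\ge N_0$ and $q\ge C_0\log^2N$, and fix $m$ and $d$. At least 90% of all sign kernels have the following property. For every $(m,d)$-protocol there is a law with $V_0\le1/(Nn)$ under which*
$$\mathbb P\big(|\widetilde\theta-\theta^*|\ge c\,I_0^{-1/2}\big)\ge1/3 .$$
*For these kernels, $R_h(1/N;m,d)\asymp1/I_0$.*

**Corollary 2.** *Let $N\ge N_0$, $q\ge C_0\log^2N$ and $3K\le w\le N$. Consider the minimax MSE over $\{V_0\le1/N\}$, in the worst case over kernels bounded by one.*

*(i) If at most $w$ words are exchanged in total, it is of order $1/(Nn+w^2)$.*

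*(ii) If at most $w$ words are sent to the coordinator and the downlink is free, it is of order $1/(Nn+Nw)$.*

**Remark 3.** The estimator $\bar\theta_N$ needs one word per machine. By part (i), it stays rate optimal up to order $n/\sqrt K$ words per machine. Beyond that point it is rate optimal to upload raw observations and compute their U-statistic centrally. Recovering the rate $1/N$ takes order $N$ words.

**Remark 4.** The interactive lower bounds of Duchi et al. (2014) and Braverman et al. (2016) let all machines read every message. Part (ii) shows that an argument valid in that model cannot give part (i). For $K\le n$, improvement starts at order $n$ words with free broadcast, and at order $n\sqrt K$ words with private links. Lower bounds that exploit private links by separating one machine from the others were developed by Phillips et al. (2012), for problems with worst-case inputs. We combine all $K$ such separations to count the pairs on which the kernel has effectively been evaluated.

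**Remark 5.** The hard kernels depend on $q$, which grows with $N$. A particular kernel, such as one of low rank, can be much cheaper. We do not claim that the conditions on $q$ in Theorems 2 and 3 are the weakest possible.

## 3 Proofs of Lemmas 1 – 4

In this section $q$ exceeds a large absolute constant. A random vector $X$ with coordinates in $\mathcal Z$ is *dense* if $\mathbb P(X_A=x)\le2^{-0.9q|A|}$ for every set $A$ of coordinates and every $x$. We identify a graph with its edge set. If the vertices of a graph $G$ carry values $\zeta_a\in\mathcal Z$, we put
$$\chi_G=\prod_{\{a,b\}\in G}h(\zeta_a,\zeta_b).$$

Lemma 2 is the density-restoring partition of Göös et al. (2017), which builds on Göös et al. (2016). Lemma 3 adapts the high-moment argument for two-source extractors of Raz (2005).

**Lemma 1.** *A uniformly random sign kernel satisfies Condition (B) with probability at least $1-2^{-q}$.*

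**Lemma 2.** *For a finite set $V$, every subset of $\mathcal Z^V$ has a partition with the following properties. A uniform element of each piece is constant on some set of "fixed" coordinates and dense on the others. For each $b>0$, the pieces with at least $b$ fixed coordinates together occupy a fraction at most $2^{-qb/10}$ of $\mathcal Z^V$.*

**Lemma 3.** *Assume Condition (B), and let $X$ and $Y$ be independent dense vectors. Let $G$ have at most $q/2$ edges, and let its vertices carry distinct coordinates of $X$, distinct coordinates of $Y$, or constants. If some edge joins a coordinate of $X$ to a coordinate of $Y$, then*
$$\mathbb E_Y\big|\mathbb E_X\chi_G\big|\le2^{-q/10}.$$

The next lemma allows repeated observations. Give each of the $N$ storage positions a label, and let $\mathcal V$ be the set of labels in use. A position with label $a$ stores $\zeta_a$, where the $\zeta_a$ are independent and uniform on $\mathcal Z$. Let $\mathcal S$ be the set of labels used more than once. Let $\mathcal V_k$ be the set of other labels on machine $k$. Put $\beta=2^{-q/20}$, and let $\Gamma_D$ be the number of graphs on $N$ given vertices with at most $D$ edges.

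**Lemma 4.** *Assume Condition (B), $1\le D\le q/2$ and $N\Gamma_D\le2^{q/100}$. Fix the labels and a deterministic $(m,d)$-protocol. There is a function $\Pi$ of the data that determines the output, a set $T$ with $\mathcal S\subset T\subset\mathcal V$, and sets $J_1,\dots,J_K\subset T$, such that the following hold with $F_k=\mathcal V_k\setminus T$.*

*(i) Given $\Pi$, the vector $\zeta_T$ is constant, and $\zeta_{F_1},\dots,\zeta_{F_K}$ are independent and dense.*

*(ii) Let $\mathcal K$ consist of the pairs inside $T$, the pairs inside each $F_k$, and the pairs joining each $F_k$ to $J_k$. Every graph $G\not\subset\mathcal K$ with at most $D$ edges satisfies $|\mathbb E[\chi_G\mid\Pi]|\le\beta$.*

*(iii) With probability at least $1-2^{-q/30}$,*
$$|T|\le|\mathcal S|+30m\qquad\text{and}\qquad\sum_k|J_k|\le N+40Kd.$$

Write $\mathcal K_j$ for the set of pairs in $\mathcal K$ with exactly $j$ endpoints in $T$. If $|\mathcal S|\le m$, then the bounds in (iii) and the inclusions $J_k\subset T$ give
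$$|T|\le31m,\qquad|\mathcal K_0|\le Nn,\qquad|\mathcal K_1|\le Nn+40N\bar d,\qquad|\mathcal K_2|\le(31m)^2.\tag{1}$$

*Proof of Lemma 1.* For a given $W$, the products indexed by $x\notin W$ are independent uniform signs. The other $|W|$ terms contribute at most $q^22^{-q}$ to the average. By Hoeffding's inequality, the bound fails for $W$ with probability at most $2\exp(-2^{q/3}/8)$. There are at most $2^{q^3}$ sets $W$. □

*Proof of Lemma 2.* Let $X'$ be uniform on the part $\mathcal A'$ of the set that has not yet been assigned. Choose an inclusion-maximal $A$, possibly empty, such that $\mathbb P(X'_A=x)\ge2^{-0.9q|A|}$ for some $x$. Remove $\{X'_A=x\}$ as the next piece, and repeat. Maximality makes this piece dense outside $A$.

The piece occupies a fraction at most $2^{-q|A|}$ of $\mathcal Z^V$, so $\mathcal A'$ occupies a fraction at most $2^{-q|A|/10}$. Apply this at the first step with $|A|\ge b$. All pieces with at least $b$ fixed coordinates lie in the set $\mathcal A'$ of that step. □

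*Proof of Lemma 3.* Let $A$ be the set of coordinates of $X$ that have a neighbour in $Y$, and put $a=|A|$. For $i\in A$, let $B_i$ be the set of these neighbours. Then $\chi_G$ is the product of a sign depending on $X$, a sign depending on $Y$, and
$$\Psi(X_A,Y)=\prod_{i\in A}\prod_{j\in B_i}h(X_i,Y_j).$$
By density, two coordinates of $Y$ in $\bigcup_iB_i$ coincide with probability at most $q^22^{-0.8q}$. Hence
$$\mathbb E_Y|\mathbb E_X\chi_G|\le b+q^22^{-0.8q},\qquad b=\mathbb E_X\big|\mathbb E_Y[\eta(Y)\Psi(X_A,Y)]\big|,$$
for some function $\eta$ with $|\eta|\le1$ that vanishes when such a coincidence occurs.

Apply Hölder's inequality with exponent $2a$. Then replace the law of $X_A$ by the uniform law, at the cost of a factor $2^{0.1qa}$. With independent copies $Y^1,\dots,Y^{2a}$ of $Y$ and a uniform $x\in\mathcal Z$, this gives
$$b^{2a}\le2^{0.1qa}\,\mathbb E\Big[\prod_s|\eta(Y^s)|\prod_{i\in A}\Big|\mathbb E_x\prod_{s}\prod_{j\in B_i}h(x,Y^s_j)\Big|\Big].$$
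By Condition (B), the $i$-th factor is at most $2^{-q/3}$, unless every value occurs an even number of times among the $Y_j^s$ with $j\in B_i$.

Suppose this exception occurs and all $\eta(Y^s)\ne0$. Fix $j_0\in B_i$. Each copy $s$ then has a partner $s'\ne s$ in which the value $Y^s_{j_0}$ occurs on $B_i$. Select each copy independently with probability $1/2$. On average, $a/2$ selected copies have an unselected partner. So there is a set $R$ of at least $a/2$ copies whose partners all lie outside $R$.

Take a union bound over $R$, and condition on the copies outside $R$. The exception has probability at most
$$2^{2a}\big(q^22^{-0.9q}\big)^{a/2}\le2^{-0.4qa}.$$
Therefore $b^{2a}\le2^{0.1qa}(2^{-qa/3}+a2^{-0.4qa})\le2^{-0.22qa}$. Thus $b\le2^{-0.11q}$, and the lemma follows. □

*Proof of Lemma 4.* Let $\tau_k$ be the final history of link $k$, and let $\mathcal S_k$ be the set of repeated labels on machine $k$. Condition on $\zeta_{\mathcal S_k}$. The vector $X=\zeta_{\mathcal V_k}$ and the vector $Y$ of all remaining coordinates are independent and uniform.

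Each event $\{\tau_k=\tau\}$ is a rectangle $\mathcal A_\tau\times\mathcal B_\tau$. Here $\mathcal A_\tau$ contains the inputs on which machine $k$ gives the replies in $\tau$. The set $\mathcal B_\tau$ contains those on which the rest of the system, given these replies, sends exactly the messages in $\tau$. Partition both sets by Lemma 2. Let $A_k$ and $B_k$ be the fixed coordinates of the pieces containing $X$ and $Y$.

Let $\Pi$ record $\zeta_{\mathcal S}$, all the $\tau_k$, and for each $k$ the piece of $\mathcal A_{\tau_k}$ containing $\zeta_{\mathcal V_k}$. The pieces of $\mathcal B_{\tau_k}$ are not recorded. Put $T=\mathcal S\cup\bigcup_kA_k$. Given $\zeta_{\mathcal S}$, the inputs producing $(\tau_1,\dots,\tau_K)$ form the product of the sets $\mathcal A_{\tau_k}$. Hence, given $\Pi$, the vectors $\zeta_{\mathcal V_k}$ are independent and uniform on their pieces. This proves (i).

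Call a graph *$k$-local* if it has at most $D$ edges, each with one endpoint in $F_k$ and the other in $F_k\cup T$. Define $J_k$ as the set of $j\in T$ that are incident to an edge of some $k$-local $G$ with $|\mathbb E[\chi_G\mid\Pi]|>\beta$.

To prove (ii), suppose first that $G$ has an edge between $F_k$ and $F_l$ for some $k\ne l$. Then (i) and Lemma 3 give the bound. Otherwise, $\mathbb E[\chi_G\mid\Pi]$ is, up to sign, a product over $k$ of conditional means for $k$-local graphs. Since $G\not\subset\mathcal K$, one of these graphs meets $T\setminus J_k$. Its factor is at most $\beta$ in absolute value.

For (iii), let $u_k$ and $d_k$ be the numbers of bits sent up and down link $k$. Given $\zeta_{\mathcal S_k}$ and $Y$, the string sent up the link determines $\tau_k$. Summing Lemma 2 over these strings gives
$$\mathbb P\big(|A_k|\ge20(u_k/q+1)\big)\le\sum_{u\ge0}2^u\,2^{-2u-2q}=2^{1-2q}.$$
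Given $\zeta_{\mathcal S_k}$ and $X$, the string sent down determines $\tau_k$, so the same bound holds for $B_k$ and $d_k$. Outside these events, $\sum_k|A_k|\le30m$ and $\sum_k|B_k|\le40Kd$.

Now condition on $\zeta_{\mathcal S_k}$, on $\tau_k$, and on the pieces containing $X$ and $Y$. By Lemma 3 and Markov's inequality, the following holds except with probability $\Gamma_D\beta$: every graph $G$ with at most $D$ edges that joins $F_k$ to a coordinate of $Y$ outside $B_k$ has $|\mathbb E_X\chi_G|\le\beta$ at the realized $Y$.

For a $k$-local graph, this value of $\mathbb E_X\chi_G$ equals $\mathbb E[\chi_G\mid\Pi]$. It follows that
$$J_k\subset A_k\cup\mathcal S_k\cup B_k,\qquad\text{so}\qquad|J_k|\le n+|B_k|.$$
The total failure probability is at most $K(2^{2-2q}+\Gamma_D\beta)\le2^{-q/30}$. □

## 4 Proofs of Theorems Related to General $V_0$

*Proof of Theorem 1.* Each machine uploads its first $u=\lfloor m/(2K)\rfloor$ observations. Let $T$ be the set of uploaded observations, and let $F_k$ be the set of the others on machine $k$. Put $j=\min\{K-1,\lfloor d/(2u)\rfloor\}$. The coordinator sends machine $k$ the uploads of machines $k+1,\dots,k+j$, with indices taken modulo $K$. Define three averages of $h$:

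- $U_0$, over the pairs inside each $F_k$;
- $U_1$, over the pairs joining each $F_k$ to the uploads of machines $k,\dots,k+j$;
- $U_2$, over the pairs inside $T$.

Each machine returns its two local averages, rounded to multiples of $1/N$, in one word. Both budgets are respected. Rounding adds $O(N^{-2})$ to the MSE, which is harmless because $I(v)\le N^2$.

The three averages use at least $cNn$, $cN\bar d$ and $cm^2$ distinct pairs. Let $\bar g_T$ and $\bar g_F$ be the means of $g$ over $T$ and over $\bigcup_kF_k$. The designs are balanced, so the linear terms in the Hoeffding decompositions are $2\bar g_F$, $\bar g_F+\bar g_T$ and $2\bar g_T$. The second-order terms of distinct pairs are uncorrelated. Up to constants, we obtain the following bounds.

| Estimator | MSE |
|---|---|
| $U_0$ | $v/N+1/(Nn)$ |
| $U_1$ | $v/m+1/(N\bar d)$ |
| $U_2$ | $v/m+1/m^2$ |
| $2U_1-U_2$ | $v/N+1/(N\bar d)+1/m^2$ |

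If $Nn$ is at least the median in $I(v)$, use $U_0$. Otherwise use the one of the last three estimators whose bound does not involve the smallest of $m^2$, $N\bar d$ and $m/v$. □

*Proof of Theorem 2.* We choose a small absolute constant $\gamma$, then a much smaller $c_0$, and finally $C_0$ and $N_0$. Put
$$\epsilon^2=c_0/I(v)\ge c_0/N^2,\qquad M=\lceil N^2/c_0^2\rceil.$$
The terms $o(1)$ below tend to zero uniformly as $N\to\infty$.

**Two priors.** For $t\in\{0,\epsilon\}$, draw independent $\xi_1,\dots,\xi_M\sim\mathcal N(0,\gamma v)$. Given these, draw independent signs $y_{ab}$, $a<b$, with means $\tanh(t+\xi_a+\xi_b)$. Next draw $(\zeta_1,\dots,\zeta_M)$ uniformly among the tuples of distinct points with $h(\zeta_a,\zeta_b)=y_{ab}$ for all $a<b$. Let $P$ be uniform on these points.

Such tuples exist. Fix $j<M$ distinct points and $j$ signs. Expand the indicator that a uniform new point has these signs with the given points. By Condition (B), the probability that it does so and differs from all of them is $2^{-j}(1+O(2^{M-q/3}))$. Multiplying these estimates shows that, starting from any distinct initial points, all completions of the sign pattern are equally likely up to a factor $1+O(2^{-q/4})$.

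Put $\psi(t)=\mathbb E\tanh(t+\xi_1+\xi_2)$. Then $\psi(0)=0$, and $\psi'(t)\ge1-t^2-2\gamma v\ge1/2$ on $[0,\epsilon]$. Signs on disjoint pairs are independent, so
$$\mathbb E\{\theta^*-\psi(t)\}^2\le C/M\le Cc_0\epsilon^2.$$
Also, $V_0$ is at most the average squared distance of the row means of $(h(\zeta_a,\zeta_b))$ from $\tanh t$. This gives $\mathbb EV_0\le C(\gamma v+1/M)$. Thus each prior gives probability at least $0.99$ to
$$V_0\le v\qquad\text{and}\qquad|\theta^*-\psi(t)|\le\epsilon/8.\tag{2}$$

The $N$ observations use distinct atoms, except with probability $N^2/M\le c_0^2$. Condition on this event, and let $y$ now denote the sign pattern of the data. By the estimate on completions, the density of the data relative to the uniform law on $\mathcal Z^N$ is within $o(1)$ in $L^1$ of
$$f_t(y)=\mathbb E_\xi\prod_{a<b\le N}\{1+y_{ab}\tanh(t+\xi_a+\xi_b)\}.$$
From here on, $\mathbb E$ refers to uniform data.

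**Reduction to the pairs in $\mathcal K$.** Fix the coins of the protocol. Apply Lemma 4 with $D=N^2$ and $\mathcal S=\emptyset$, and let $\mathcal E$ be the good event in (iii). For a function $\varphi$ of $y$, let $\varphi^{\mathcal K}$ be its uniform average over the signs outside $\mathcal K$. Expanding $\varphi$ in the characters $\chi_G$ and using (ii), we get
$$\big|\mathbb E[\varphi\mid\Pi]-\mathbb E[\varphi^{\mathcal K}\mid\Pi]\big|\le2^{N^2}\beta\|\varphi\|_\infty.\tag{3}$$
We use this for $f_0$, $f_\epsilon$ and $\dot f_0=\partial_tf_t|_{t=0}$, which are all bounded by $2^{2N^2}$. The function $f_t^{\mathcal K}$ is given by the formula for $f_t$ with the product restricted to $\mathcal K$.

**Curvature of the likelihood.** For real numbers $s_a$, replace $\xi_a$ by $\xi_a-s_at$ in the integral defining $f_t^{\mathcal K}$. We have $\log(1+y\tanh x)=yx-\log\cosh x$ for $y=\pm1$. So the logarithm of the integrand, including the Gaussian density, has second derivative in $t$ at least $-\kappa(s)$, where
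$$\kappa(s)=\sum_{\{a,b\}\in\mathcal K}(1-s_a-s_b)^2+\frac1{\gamma v}\sum_as_a^2.$$
Integrals of log-convex functions are log-convex. Hence $\log f_t^{\mathcal K}+\kappa(s)t^2/2$ is convex in $t$. On $\mathcal E$, (1) bounds $\kappa(s)$ by $C/\gamma$ times the following quantities.

| Choice of $s$ | Bound |
|---|---|
| $1/2$ everywhere | $N/v$ |
| $0$ everywhere | $Nn+N\bar d+m^2$ |
| $1/2$ on $T$, and $0$ elsewhere | $Nn+N\bar d+m/v$ |
| $1$ on $T$, and $0$ elsewhere | $Nn+m^2+m/v$ |

The smallest of these is at most $2I(v)$. Convexity and $e^x\ge1+x$ now give, on $\mathcal E$,
$$\sqrt{f_0^{\mathcal K}f_\epsilon^{\mathcal K}}\ \ge\ (1-Cc_0/\gamma)f_0^{\mathcal K}+\frac\epsilon2\dot f_0^{\mathcal K}.\tag{4}$$

**Comparison of the two laws.** Use (3), the conditional Cauchy–Schwarz inequality, (4), and then (3) again. Since $q\ge C_0N^2$, the errors from (3) and from $\mathcal E^c$ are $o(1)$. Therefore
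$$\begin{aligned}\mathbb E\sqrt{\mathbb E[f_0\mid\Pi]\,\mathbb E[f_\epsilon\mid\Pi]}
&\ge\mathbb E\Big[1_{\mathcal E}\sqrt{f_0^{\mathcal K}f_\epsilon^{\mathcal K}}\Big]-o(1)\\
&\ge(1-Cc_0/\gamma)\,\mathbb Ef_0+\frac\epsilon2\,\mathbb E\dot f_0-o(1).\end{aligned}$$
The pattern $y$ is within $O(2^{-q/4})$ of uniform in total variation. Thus $\mathbb Ef_0=1+o(1)$ and $\mathbb E\dot f_0=o(1)$.

The Hellinger affinity between the two laws of $\Pi$ is consequently at least $1-Cc_0/\gamma-o(1)$. For small $c_0$, the laws of $\widetilde\theta$ under the two priors are within $0.1$ in total variation. This remains true after averaging over the coins.

The test $1\{\widetilde\theta>\epsilon/4\}$ therefore has error probabilities summing to at least $0.9$. Under (2), an error of this test implies $|\widetilde\theta-\theta^*|\ge\epsilon/8$. Some law satisfying (2) gives this event probability at least $1/3$. □

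*Proof of Corollary 1.* Let $\eta$ be a small constant, and suppose that $K,n\ge2/\eta$. A protocol exchanging at most $\eta N$ words is an $(m,d)$-protocol with $m=\eta N$ and $d=\eta n$. Take $v=\eta/n$. Both $N\bar d$ and $m/v$ are at most $Nn$, so $I(v)\le2Nn$.

Theorem 2 gives a law with $V_0\le v$ and $\mathbb E(\widetilde\theta-\theta^*)^2\ge c_1/(Nn)$, where $c_1$ does not depend on $\eta$. Under this law,
$$\mathbb E(\widehat\theta_N-\theta^*)^2\le\frac{4v}N+\frac4{N^2}\le\frac{8\eta}{Nn}.$$
Choose $\eta\le c_1/32$ and apply the triangle inequality in $L^2$. □

## 5 Proofs of Theorems Related to Nearly Degenerate $V_0$

When $q$ is polylogarithmic, the signs of all pairs cannot be jointly close to uniform, and (3) is no longer useful. We instead change the measure one machine at a time. Each step involves only graphs with $O(\log N)$ edges.

Let $c_0$ be a small absolute constant, and choose $C_0$ and $N_0$ afterwards. Set
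$$\epsilon^2=c_0/I_0,\qquad M=\lceil\epsilon^{-2}\rceil,\qquad r=20\lceil\log N\rceil,\qquad D=2r+1.$$
Since $\Gamma_D\le N^{2D}$, the numerical conditions of Lemma 4 hold.

Let $\zeta_1,\dots,\zeta_M$ be independent and uniform on $\mathcal Z$. Give the $N$ positions independent uniform labels in $\{1,\dots,M\}$. Given $\zeta$, the data are then i.i.d. from the empirical law $P_\zeta$ of $\zeta$. For a set $V$ of labels, define
$$L_V=1\{\zeta_a,\ a\in V,\text{ are distinct}\}\prod_{\{a,b\}\subset V}\frac{\exp\{\epsilon h(\zeta_a,\zeta_b)\}}{\cosh\epsilon},$$
and put $L=L_{\{1,\dots,M\}}$. For a graph $G$, write $U_G=\sum_{\{a,b\}\in G}h(\zeta_a,\zeta_b)$.

We need three more lemmas. The first is a second-moment comparison of planted and uniform models, a standard device (see, for example, Achlioptas and Coja-Oghlan, 2008).

**Lemma 5.** *If $h$ is a uniformly random sign kernel, then for every set $V$ of labels,*
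$$\mathbb E_h\mathbb E_\zeta\big|\mathbb E[L\mid h,\zeta_V]-L_V\big|\le CM2^{-q/2}.$$

**Lemma 6.** *Let $\alpha$ and $(\sigma_e)_{e\in\mathcal U}$ be random signs, with $|\mathcal U|\le Nn$. Suppose that $\prod_{e\in G}\sigma_e$ and $\alpha\prod_{e\in G}\sigma_e$ have means at most $\beta$ in absolute value, for every $G\subset\mathcal U$ with $1\le|G|\le2r$. Put*
$$S=\epsilon\sum_e\sigma_e,\qquad\Lambda=\frac{e^S\,1\{|S|\le2r\}}{(\cosh\epsilon)^{|\mathcal U|}}.$$
*Then $|\mathbb E\alpha\Lambda-\mathbb E\alpha|\le N^{-10}$.*

**Lemma 7.** *In the setting of Lemma 4, suppose that the coordinates of $\zeta_T$ are distinct. Then*
$$\mathbb E[L_{\mathcal V}\mid\Pi]\ge(1-N^{-5})\exp\big\{\epsilon\,\mathbb E[U_{\mathcal K}\mid\Pi]-\epsilon^2|\mathcal K|/2\big\}.$$

*Proof of Lemma 5.* Both terms vanish unless the coordinates of $\zeta_V$ are distinct, so fix such a $\zeta_V$. Write $\mathbb E[L\mid h,\zeta_V]=L_V\Xi$. The factors $L_V$ and $\Xi$ depend on disjoint entries of $h$. Also $\mathbb E_hL_V=1$ and $\mathbb E_h\Xi\ge1-M^22^{-q}$.

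To bound $\mathbb E_h\Xi^2$, take two independent completions of $\zeta_V$. The probability that both consist of distinct points and that they share exactly $j$ new points is at most $(M^22^{-q})^j$. They then share at most $jM$ of the entries of $h$ appearing in $\Xi$. Each shared entry contributes a factor $1+\tanh^2\epsilon\le e^{\epsilon^2}$, and each other entry contributes one. Since $\epsilon^2M\le2$,
$$\mathbb E_h\Xi^2\le\sum_{j\ge0}\big(e^2M^22^{-q}\big)^j.$$
Hence $\mathbb E_h(\Xi-1)^2\le CM^22^{-q}$, which proves the lemma. □

*Proof of Lemma 6.* Let $R$ be $\epsilon$ times a sum of $|\mathcal U|$ independent uniform signs. Since $\epsilon^2|\mathcal U|\le1$, we have $\mathbb ER^{2j}\le(2j)!/(2^jj!)$. Expanding the powers shows that, for $j\le2r$,
$$|\mathbb E\alpha S^j-\mathbb E\alpha\,\mathbb ER^j|\le\beta N^{4r}\le N^{-20}.$$
The same holds with $\alpha$ replaced by one.

Put $p(x)=\sum_{j<2r}x^j/j!$. Comparing terms separately for $|x|\le2r$ and $|x|>2r$ gives
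$$\big|e^x1\{|x|\le2r\}-p(x)\big|\le e^{2r}\{x/(2r)\}^{2r}.$$
At $x=S$, the right side has mean at most $2\{e^2/(2r)\}^r\le2e^{-r}$. Moreover,
$$|\mathbb Ee^R-\mathbb Ep(R)|\le\sum_{j\ge r}\frac1{2^jj!}\le e^{-r}.$$
Finally, $\mathbb Ee^R=(\cosh\epsilon)^{|\mathcal U|}\ge1$ and $e^{-r}\le N^{-20}$. Adding the three errors proves the claim. □

*Proof of Lemma 7.* Let $\nu$ be the product law of the vectors $X_k=\zeta_{F_k}$ given $\Pi$. The pairs outside $\mathcal K$ split into sets $\mathcal U_1,\dots,\mathcal U_K$, where $\mathcal U_k$ joins $F_k$ to
$$(T\setminus J_k)\cup F_1\cup\dots\cup F_{k-1}.$$
Each has at most $Nn$ elements. Let $\Lambda_k$ be the variable of Lemma 6 formed from the signs $h(\zeta_a,\zeta_b)$ on $\mathcal U_k$. When all coordinates are distinct,
$$L_{\mathcal V}\ge\exp\{\epsilon U_{\mathcal K}-\epsilon^2|\mathcal K|/2\}\prod_k\Lambda_k.\tag{5}$$

Call the history $(X_1,\dots,X_{k-1})$ *regular* if $|\mathbb E_{X_k}\chi_G|\le\beta$ for every $G$ made of between $1$ and $2r$ edges of $\mathcal U_k$ and at most one edge of $\mathcal K$ meeting $F_k$. For a regular history, Lemma 6 shows that $\lambda_k=\mathbb E_{X_k}\Lambda_k$ is within $N^{-10}$ of one.

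Define a law $\nu'$ sequentially. After a regular history, draw $X_k$ with density $\Lambda_k/\lambda_k$ relative to its law under $\nu$. After any other history, use density one. Let $\mathcal R$ be the event that all $K$ histories are regular and all coordinates are distinct.

Each of these conditional densities is at most $2e^{2r}$. So an event depending on only $j$ of the vectors $X_k$ has $\nu'$-probability at most $(2e^{2r})^j$ times its $\nu$-probability. This follows by integrating out these $j$ vectors in decreasing order of index.

Consider a graph $G$ in the definition of regularity. If it meets no $F_l$ with $l<k$, it satisfies the required bound by Lemma 4(ii). Otherwise, by Lemma 3 and Markov's inequality, it violates the bound with $\nu$-probability at most $\beta$. This violation depends on at most $2r$ of the vectors. Also, two given coordinates coincide with $\nu$-probability at most $2^{-0.8q}$. Since $q\ge C_0\log^2N$,
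$$\nu'(\mathcal R^c)\le K\Gamma_D(2e^{2r})^{2r}\beta+N^2(2e^{2r})^22^{-0.8q}\le N^{-10}.$$

The sign of a pair in $\mathcal K$ is constant or depends on a single $X_k$. By Lemma 6, its conditional mean under $\nu'$, after any history, is within $3N^{-10}$ of its mean under $\nu$. Thus $\Delta=\epsilon(U_{\mathcal K}-\mathbb E_\nu U_{\mathcal K})$ satisfies $|\mathbb E_{\nu'}\Delta|\le3N^{-8}$ and $|\Delta|\le N^2$. It follows that
$$\mathbb E_\nu\Big[1_{\mathcal R}e^\Delta\prod_k\Lambda_k\Big]=\mathbb E_{\nu'}\Big[1_{\mathcal R}e^\Delta\prod_k\lambda_k\Big]\ge(1-N^{-9})\,\mathbb E_{\nu'}[1_{\mathcal R}(1+\Delta)]\ge1-N^{-5}.$$
Together with (5), this proves the lemma. □

*Proof of Theorem 3.* For $t\in\{0,\epsilon\}$, let $\mathcal G_t$ be the event that $P_\zeta$ satisfies $V_0\le1/(Nn)$ and $|\theta^*-t|\le\epsilon/4$.

**Choice of the kernel.** Let $h$ be a uniformly random sign kernel, and fix $\zeta$ with distinct coordinates. The entries $h(\zeta_a,\zeta_b)$, $a<b$, are independent signs with mean $\mu=0$. After weighting by $L$, they are independent with mean $\mu=\tanh\epsilon$. In both cases,
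$$\mathbb E_h(\theta^*-\mu)^2\le3/M^2,\qquad\mathb E_hV_0\le2/M.$$
Here $M\ge Nn/c_0$ and $|\tanh\epsilon-\epsilon|\le\epsilon/8$. Combine these bounds with Lemma 5, applied to $V=\emptyset$ and to the set $\mathcal V$ of labels in use. By Markov's inequality and Lemma 1, at least 90% of sign kernels satisfy Condition (B) and
$$\mathbb P(\mathcal G_0^c)+\mathbb E[L1_{\mathcal G_\epsilon^c}]+|\mathbb EL-1|+\mathbb E\big|\mathbb E[L\mid\text{labels},\zeta_{\mathcal V}]-L_{\mathcal V}\big|\le Cc_0.\tag{6}$$
Fix such a kernel. It does not depend on the protocol.

**Comparison of the two laws.** Fix the coins of the protocol. We have $\mathbb E|\mathcal S|\le N^2/M\le c_0K$, so $|\mathcal S|\le m$ with probability at least $1-c_0$. Condition on labels with this property.

Let $\mathcal E$ be the good event that (1) holds and that the coordinates of $\zeta_T$ are distinct. Then $\mathbb P(\mathcal E^c)\le2^{-q/30}+N^22^{-q}$, and $|\mathcal K|\le CI_0$ on $\mathcal E$.

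Let $U$ be the sum of $h(\zeta_a,\zeta_b)$ over all pairs in $\mathcal V$. By Lemma 4(ii), $\mathbb E[U\mid\Pi]$ and $\mathbb E[U_{\mathcal K}\mid\Pi]$ differ by at most $N^2\beta$. Put $\rho=\mathbb E[L_{\mathcal V}\mid\Pi]$. Lemma 7 and $e^x\ge1+x$ give
$$\sqrt\rho\ge1+\frac\epsilon2\,\mathbb E[U\mid\Pi]-Cc_0\qquad\text{on }\mathcal E.$$
Condition (B) gives $|\mathbb EU|\le N^22^{-q/3}$, and $|U|\le N^2$ always. Hence $\mathbb E\sqrt\rho\ge1-Cc_0$.

Now include the labels in $\Pi$ and average over them. The last bound persists with a larger $C$. By (6), $\mathbb E\rho\le1+Cc_0$, so $\mathbb E(\sqrt\rho-1)^2\le Cc_0$. The Cauchy–Schwarz inequality and (6) then yield
$$\mathbb E\big|\mathbb E[L\mid\Pi]-1\big|\le C\sqrt{c_0}.$$

**From testing to estimation.** For the test $\phi=1\{\widetilde\theta>\epsilon/2\}$, we obtain
$$\mathbb E\phi+\mathbb E[L(1-\phi)]\ge1-C\sqrt{c_0},$$
and this remains true after averaging over the coins. Let $p_*$ be the supremum of $\mathbb P(|\widetilde\theta-\theta^*|\ge\epsilon/4)$ over all laws with $V_0\le1/(Nn)$. Conditioning on $\zeta$ and using (6), the left side is at most $2p_*+Cc_0$. For small $c_0$, this forces $p_*>1/3$. The matching upper bound is Theorem 1. □

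*Proof of Corollary 2.* A protocol exchanging at most $w$ words is a $(w,w/K)$-protocol. For these budgets $N\bar d=nw\le Nn$, so Theorem 3 gives the lower bound in (i). Theorem 1 with $m=2w/3$ and $d=1$ gives the upper bound. Part (ii) follows from the same two theorems with $m=w$ and $d=\infty$. □
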